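# COMPACT FORMULATIONS FOR MIXING SETS LINKED BY BI-DIRECTED PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Summa and Wolsey studied mixed-integer sets made of mixing sets whose continuous variables are linked by a bi-directed path. In two special cases they described the convex hull by intersecting exponentially many mixing polyhedra. We show that the convex hull of every set of this kind with rational data has an exact extended formulation of polynomial size. If the set has $N$ variables and the data have common denominator $D$, a formulation of size $\mathcal O(N^6\log 2D)$ can be constructed in polynomial time, and one of size $\mathcal O(N^7\log 2N)$ exists whatever the value of $D$. The size remains polynomial when the path is replaced by a tree with a fixed number of leaves.

For paths we also express the convex hull through sets with a single continuous variable, and we give a combinatorial separation algorithm. Finally, we obtain a compact formulation for single-item constant-capacity lot-sizing with sales, and we prove the conjecture of Di Summa and Wolsey on its Wagner-Whitin relaxation.

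**Key words.** Mixed-integer programming, mixing sets, extended formulations, lot-sizing.

**AMS subject classifications.** 90C11, 90C57.

## 1. Introduction

Strong formulations of production planning problems are often assembled from the convex hulls of a few simple mixed-integer sets [13]. A central example is the *mixing set*

$$\{(s,x)\in\mathbb R_+\times\mathbb Z^m: s-x_i\ge b_i,\ 1\le i\le m\}$$

of Günlük and Pochet [7]. Its convex hull can have exponentially many facets, yet it is the projection of a polyhedron with $\mathcal O(m)$ variables and constraints [11]. A description as a projection is called an *extended formulation*. Its *size* is the number of its variables and constraints, and it is *compact* if the size is polynomial in the length of the input.

The mixing set and many of its variants [3, 16] are, up to sign changes, *network-dual sets*: each inequality bounds one variable or the difference of two variables. Conforti et al. [2] gave an extended formulation for the convex hull of any such set. Its size depends on the number of fractional parts that the continuous variables take at the vertices, and in general it is only pseudo-polynomial. Recently Zambelli [18] used L-convex functions to optimize over network-dual sets in strongly polynomial time, and Yu and Küçükyavuz [17] derived the convex hulls of the mixing and continuous mixing sets from the same theory. These results do not bound the size of an extended formulation.

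Di Summa and Wolsey [4] considered the network-dual sets whose continuous variables are linked by a bi-directed path:

$$
\begin{aligned}
s_t-x_i^t&\ge b_i^t, && t\in[\ell],\ i\in[m_t], &&(1)\\
s_t-y_j^t&\le c_j^t, && t\in[\ell],\ j\in[n_t], &&(2)\\
l_t\le s_t-s_{t-1}&\le u_t, && t\in[\ell], &&(3)\\
x_i^t,\ y_j^t&\in\mathbb Z, && t\in[\ell],\ i\in[m_t],\ j\in[n_t], &&(4)
\end{aligned}
$$

where $s_0=0$. They treated the case in which (2) is absent, and the case in which all integer variables are attached to $s_\ell$. In both cases the convex hull is, apart from some simple constraints, an intersection of $\Theta(2^\ell)$ mixing polyhedra [4, Propositions 3.1 and 4.1]. The formulation of [2] is not compact even there: if $l_t=0$ and $u_t=2^{-t}$, then $s_\ell$ takes at least $2^\ell$ fractional parts at the vertices.

Our main result, proved in §3, is a compact formulation for the convex hull of (1)–(4) with arbitrary rational data. As far as we know, none was previously available even without (2). The proof covers every tree with a fixed number of leaves. Its starting point is that $s_t$ need only be known with a precision comparable to its distance from the nearest value at which the feasible range of an integer variable changes. At that precision, $s_t$ has only polynomially many possible values modulo one.

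We then address the three questions raised in [4, §5]. In §4 we write the convex hull of (1)–(4) as an intersection of convex hulls of sets with one continuous variable, and we solve the separation problem by network flow computations. In §5 we prove the conjecture on the Wagner-Whitin relaxation of constant-capacity lot-sizing with sales, and we give a compact formulation for the unrelaxed model. The tools we need are collected in §2, and §6 lists some remaining questions.

We write $[n]=\{1,\dots,n\}$, $a(T)=\sum_{t\in T}a_t$, $a_{i,j}=\sum_{t=i}^j a_t$ and $a^+=\max\{a,0\}$. The all-ones vector is $\mathbf 1$, and logarithms are in base two. All finite data are rational.

## 2. Network-dual sets and extended formulations

The first fact we use is that constraints on the integer variables alone can be set aside.

**PROPOSITION 2.1** ([2]; see [4, Proposition 2.3]). *Let $\mathcal N$ be a network-dual set. Let $Q$ be a polyhedron defined by network-dual inequalities that involve only the integer variables and have integer right-hand sides. Then $\operatorname{conv}(\mathcal N\cap Q)=\operatorname{conv}(\mathcal N)\cap Q$.*

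As explained in [4, §2], after copying integer variables one may therefore assume that every inequality involves two variables, at least one of them continuous, and that each integer variable occurs in at most one inequality.

Our formulations come from dynamic programming. A *recursion* is a finite ordered list of symbols $A$, each standing for a set $X(A)\subseteq\mathbb R^d$. If $A$ is *terminal*, then $X(A)$ is a nonempty polytope given by an extended formulation. Otherwise $A$ has a finite, possibly empty, list of *rules*. A rule $R$ consists of a vector $a_R$ and a possibly empty set $\Gamma(R)$ of symbols preceding $A$, and

$$X(A)=\bigcup_{R\text{ rule of }A}\Big(a_R+\sum_{A'\in\Gamma(R)}X(A')\Big).$$

The next lemma combines the constructions of Balas [1] and of Martin, Rardin and Campbell [9].

**LEMMA 2.2.** *For any symbol $A_0$, the set $\operatorname{conv}(X(A_0))$ has an extended formulation whose size is linear in the sum of $d$, the number of symbols, the number of rules, and the sizes of the terminal formulations.*

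*Proof.* Consider the following system, where $\mathbb 1_{A=A_0}$ is one if $A=A_0$ and zero otherwise:

$$
\begin{aligned}
&\xi_A=\mathbb 1_{A=A_0}+\textstyle\sum_{R:\,A\in\Gamma(R)}\lambda_R &&\text{for all }A,\\
&\xi_A=\textstyle\sum_{R\text{ rule of }A}\lambda_R &&\text{for nonterminal }A,\\
&z_A\in\xi_AX(A) &&\text{for terminal }A,\\
&z=\textstyle\sum_R\lambda_Ra_R+\sum_{A\text{ terminal}}z_A,\qquad\lambda\ge0 .
\end{aligned}
$$

The third condition is imposed by multiplying the right-hand side of the formulation of $X(A)$ by $\xi_A$. This forces $z_A=0$ when $\xi_A=0$, because $X(A)$ is nonempty and bounded.

Given $z\in X(A_0)$, expand it by the rules. Let $\lambda_R$ and $\xi_A$ count the occurrences of $R$ and $A$, and let $z_A$ be the sum of the points chosen in $X(A)$. This is a solution of the system.

Conversely, take any solution. For the symbols with $\xi_A>0$, define $q_A\in\operatorname{conv}(X(A))$ inductively by

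$$\xi_Aq_A=z_A\qquad\text{or}\qquad \xi_Aq_A=\sum_{R\text{ rule of }A,\ \lambda_R>0}\lambda_R\Big(a_R+\sum_{A'\in\Gamma(R)}q_{A'}\Big),$$

according as $A$ is terminal or not. Adding these equations and using the first line of the system gives $q_{A_0}=z$. ∎

The last tool is needed only in §§4–5. Given $\bar z\in\mathbb R^q$, let $z^1,\dots,z^J$ be the distinct values of $\lfloor\bar z+\theta\mathbf 1\rfloor$ for $\theta\in[0,1)$. Let $\lambda_h>0$ be the length of the interval on which the value is $z^h$. Then $J\le q+1$. Moreover $\sum_h\lambda_hz^h=\bar z$, since $\int_0^1\lfloor a+\theta\rfloor\,d\theta=a$.

The following lemma is a form of the known description of the convex extension of an L-convex function [12]; see also [17, 18]. We include a direct proof.

**LEMMA 2.3.** *Let $\mathcal N$ be a network-dual set with continuous variables $s$ and integer variables $z$. Then $(\bar s,\bar z)\in\operatorname{conv}(\mathcal N)$ if and only if there are points $(s^h,z^h)\in\mathcal N$, $h\in[J]$, with $\sum_h\lambda_hs^h=\bar s$.*

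*Proof.* Sufficiency is clear. For necessity, write $(\bar s,\bar z)$ as the mean of a finitely supported distribution on $\mathcal N$. We treat the constant zero as an integer variable, so that all constraints have the form $v-v'\le b$.

For each variable $v$, let $g_v(a)=\mathbb E\lceil a-v\rceil$. This is a nondecreasing left-continuous step function with $g_v(a+1)=g_v(a)+1$. For $\theta\in[0,1)$ put $v^\theta=\max\{a:g_v(a)\le\theta\}$.

If $v$ is an integer variable, then $v^\theta=\lfloor\bar v+\theta\rfloor$. A constraint $v-v'\le b$ gives $g_{v'}(v^\theta-b)\le g_v(v^\theta)\le\theta$, so $v^\theta-v'^\theta\le b$. Thus $(s^\theta,z^\theta)\in\mathcal N$.

For integer $i$ we have $a+i\le v^\theta$ if and only if $g_v(a)+i\le\theta$. Hence $\lfloor v^\theta-a\rfloor=\lfloor\theta-g_v(a)\rfloor$. Integrating over $(a,\theta)\in[0,1)^2$ yields

$$\int_0^1v^\theta\,d\theta-1=-\int_0^1g_v(a)\,da=\bar v-1 .$$

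It remains to let $s^h$ be the average of $s^\theta$ over the interval on which $z^\theta=z^h$. ∎

## 3. A compact formulation for paths and trees

### 3.1. The result

Let $F$ be a tree with nodes $0,1,\dots,\ell$ and $k\ge2$ leaves, rooted at the leaf $0$. Let $\pi(t)$ be the parent of $t$. We give the edge $\{\pi(t),t\}$ the name $t$, and we let $P_t$ be the set of edges on the path from $0$ to $t$.

We denote by $W$ the set defined by (1), (2), (4), $s_0=0$ and

$$l_t\le s_t-s_{\pi(t)}\le u_t,\qquad t\in[\ell].\tag{5}$$

Here $l_t\le u_t$, and we allow $l_t=-\infty$ and $u_t=+\infty$. The set (1)–(4) is the case $k=2$. Let $N=\ell+\sum_t(m_t+n_t)$, and let $D$ be a common denominator of the finite data.

**THEOREM 3.1.** *For fixed $k$, the polyhedron $\operatorname{conv}(W)$ has an extended formulation of size*

$$\mathcal O\big(N^{3k}\min\{\log 2D,\ N\log 2N\}\big).$$

*A formulation of size $\mathcal O(N^{3k}\log 2D)$ can be constructed in polynomial time.*

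The proof occupies §§3.2–3.4.

### 3.2. Reduction to a bounded set

Write

$$[l_t,u_t]=g_t+[0,w_t]+\Lambda_t,$$

where $g_t$ and $w_t$ are multiples of $1/D$, $0\le w_t<2$, and $\Lambda_t$ is a set of consecutive integers. If $u_t-l_t<1$, take $w_t=u_t-l_t$ and $\Lambda_t=\{0\}$. If $1\le u_t-l_t<\infty$, let $w_t$ be one plus the fractional part of $u_t-l_t$. If a bound is infinite, take $w_t=1$. After translating each $s_t$ by $g(P_t)$, we may assume that $g=0$.

Let $W_0$ be the set obtained from $W$ by using the bounds $0$ and $w_t$ in (5). Then $W=W_0+M$, where

$$M=\{(s,x,y): s_t=x_i^t=y_j^t=\kappa(P_t)\text{ for all }t,i,j,\text{ for some }\kappa\in\Lambda_1\times\dots\times\Lambda_\ell\}.$$

Since $\operatorname{conv}(M)$ is a linear image of a possibly unbounded box, it is enough to formulate $\operatorname{conv}(W_0)$.

For $t\in[\ell]$, let $B_t$ consist of $0$, $1$ and the fractional parts of all the numbers $b_i^t$ and $c_j^t$. A *piece* at $t$ is either a one-point subset of $B_t$ or the closed interval between two consecutive points of $B_t$.

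Attach a new child $t$, with $w_t=1$, to every leaf other than the root. From now on $F$ denotes this larger tree. It has $n=\ell+k-1\le2\ell$ edges and $k$ leaves, and its other nodes are $1,\dots,\ell$. Put $B_t=\{0\}$ for each leaf, including the root.

We use variables $\sigma_t,\nu_t$ for each edge, and a variable $\chi_{t,I}$ for each $t\in[\ell]$ and each piece $I$ at $t$. Write $r_t=\sigma(P_t)-\nu(P_t)$. Let $C$ be the set of vectors $(\sigma,\nu,\chi)$ such that

- $\sigma_t\in[0,w_t]$ and $\nu_t\in\mathbb Z$ for every edge $t$;
- $r_t=0$ for every leaf $t$;
- for every $t\in[\ell]$, the vector $\chi_t$ is the unit vector of a piece $I_t$ containing $r_t$.

All the $r_t$ lie in $[0,1]$, so $\nu_t\in\{-1,0,1,2\}$. Thus $C$ is a finite union of polytopes. Define a linear map $\Phi$ by

$$s_t=\sigma(P_t),\quad x_i^t=\nu(P_t)+\sum_I\lfloor\min I-b_i^t\rfloor\chi_{t,I},\quad y_j^t=\nu(P_t)+\sum_I\lceil\max I-c_j^t\rceil\chi_{t,I}.$$

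**LEMMA 3.2.** $W_0=\Phi(C)+\{(0,x,y): x\le0,\ y\ge0,\ x,y\text{ integer}\}$.

*Proof.* As $s_t=\nu(P_t)+r_t$ and $r_t\in I_t$, the right-hand side is contained in $W_0$.

Conversely, take a point of $W_0$. For $t\in[\ell]$, define $\sigma_t$ and $\nu_t$ by $\sigma(P_t)=s_t$ and $\nu(P_t)=\lfloor s_t\rfloor$, and let $I_t$ be the smallest piece containing $r_t$. For each new leaf $t$, put $\sigma_t=1-r_{\pi(t)}$ and $\nu_t=1$. This gives a point of $C$.

Either $I_t=\{r_t\}$, or $r_t$ lies in the interior of $I_t$, which contains no point of $b_i^t+\mathbb Z$ or $c_j^t+\mathbb Z$. So the image of our point has $x_i^t=\lfloor s_t-b_i^t\rfloor$ and $y_j^t=\lceil s_t-c_j^t\rceil$. These are the largest feasible $x$ and the smallest feasible $y$ for the given $s$. ∎

It therefore suffices to find a formulation for the polytope $\operatorname{conv}(C)$.

### 3.3. Margins and scales

Given a vertex of $\operatorname{conv}(C)$, the *margin* of node $t$ is $\mu_t=\operatorname{dist}(r_t,B_t)$. The *scale* of a number $\mu>0$ is the unique integer power of two, denoted $p(\mu)$, such that

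$$4n\,p(\mu)\le\mu<8n\,p(\mu).\tag{6}$$

A list $p_1<\dots<p_L\le1$ of powers of two is *sufficient* if it contains the scale of every positive margin of every vertex.

The second part of the next lemma uses an argument of Goemans on geometrically decreasing subset sums (see [14]).

**LEMMA 3.3.** *The powers of two in the interval $(1/(8nD),\,1/(4n)]$ form a sufficient list, of length $\mathcal O(\log 2D)$. There is also a sufficient list of length $\mathcal O(N\log 2N)$.*

*Proof.* A vertex of $\operatorname{conv}(C)$ belongs to $C$. Call edge $t$ *tight* if $\sigma_t\in\{0,w_t\}$, and consider the components of the spanning subgraph formed by the tight edges. Each component contains a node $\tau$ with $r_\tau\in B_\tau$. Otherwise we could shift $r$ by $\pm\varepsilon$ on that component, keep $\nu$ and $\chi$ fixed, and stay in $C$.

Let $\omega\in\mathbb Q^d$, with $d=\mathcal O(N)$, list the numbers $1,w_1,\dots,w_n$ and the elements of the sets $B_t$. Following the tight path from $t$ to such a node $\tau$, we find that $\mu_t=a\omega$ for an integer vector $a$ with entries at most $2n$ in absolute value. In particular every positive margin lies in $[1/D,1]$, which proves the first statement.

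Now suppose that exactly $L\ge1$ scales occur. Choose one margin for each scale, sort these margins in decreasing order, and keep every other one. By (6) we obtain vectors $a_1,\dots,a_q$ as above, with $q\ge L/2$, $a_q\omega>0$ and $a_i\omega\ge2a_{i+1}\omega$ for $i<q$. Hence the system

$$(a_i-2a_{i+1})z\ge0\quad(i<q),\qquad a_qz\ge1$$

is feasible. Its coefficients are integers of absolute value at most $6n$. By Cramer's rule it has a solution $z$ with entries at most $d!\,(6n)^d$ in absolute value. Then $2^{q-1}\le a_1z\le2nd\cdot d!\,(6n)^d$, so $L=\mathcal O(N\log2N)$. ∎

Fix a sufficient list and put $p_0=0$. As in scaling algorithms for flows [5], we round the data to successive grids. Let $\lfloor a\rfloor_0=a$, and let $\lfloor a\rfloor_h=p_h\lfloor a/p_h\rfloor$ for $h\in[L]$. For $\sigma_t\in[0,w_t]$ and $0\le h\le L$ define

$$w_t^h=(\lfloor w_t\rfloor_h-p_h)^+,\qquad\sigma_t^h=\min\{\lfloor\sigma_t\rfloor_h,\ w_t^h\}.$$

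Thus $w^0=w$ and $\sigma^0=\sigma$. Both sequences are nonnegative and nonincreasing in $h$, and for $h\ge1$ their terms are multiples of $p_h$.

**LEMMA 3.4.** *We have $0\le\sigma_t-\sigma_t^h\le2p_h$. For $h<L$ we also have $0\le\sigma_t^h-\sigma_t^{h+1}\le w_t^h-w_t^{h+1}$.*

*Proof.* The lower bounds follow from monotonicity. The first upper bound holds because $\lfloor\sigma_t\rfloor_h\ge\sigma_t-p_h$ and $w_t^h\ge w_t-2p_h$.

The second upper bound is clear if $\sigma_t^{h+1}=w_t^{h+1}$. Otherwise $\sigma_t^{h+1}=\lfloor\sigma_t\rfloor_{h+1}$ and $w_t^{h+1}>0$, so $w_t^{h+1}=\lfloor w_t\rfloor_{h+1}-p_{h+1}$. Then

$$\sigma_t^h-\sigma_t^{h+1}\le\lfloor\sigma_t\rfloor_h-\lfloor\sigma_t\rfloor_{h+1}\le p_{h+1}-p_h\le w_t^h-w_t^{h+1}.\qquad∎$$

### 3.4. The recursion

A *segment* is a subtree $H$ of $F$, with at least one edge, that contains every $F$-neighbor of each of its non-leaf nodes. The leaves of $H$ are its *ends*, and its other nodes are *inner*. When $F$ is a path, the segments are just the subpaths.

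A segment has at most $k$ ends and is determined by them. Its node closest to the root is an end, which we call its *top* and denote by $o$. Every inner node lies on a descending path from $o$ to another end. Cutting $H$ at an inner node $t$ produces one segment for each edge at $t$, and $t$ is an end of each of them.

Define

$$G_t^0=B_t,\qquad G_t^h=\{\gamma\in p_h\mathbb Z:\operatorname{dist}(\gamma,B_t)\le10np_h\}\quad(h\in[L]).$$

A *state* is a triple $(h,H,\alpha)$, where $0\le h\le L$, $H$ is a segment, and $\alpha$ assigns a value $\alpha_t\in G_t^h$ to every end $t$ of $H$. The associated set $X(h,H,\alpha)$ lies in the $(\sigma,\nu,\chi)$-space. It is the union of the sets given by the following rules.

**(R1) Single edge.** Suppose that $H$ consists of the edge $t$. For each $(\sigma_t,\nu_t)\in[0,w_t^h]\times\mathbb Z$ with $\sigma_t-\nu_t=\alpha_t-\alpha_{\pi(t)}$, take the vector having these two entries and zeros elsewhere.

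**(R2) Cutting.** Choose an inner node $t$, a value $\gamma\in G_t^h$, and a piece $I$ at $t$ with $[\gamma,\gamma+4np_h]\subseteq I$. Let $H_1,H_2,\dots$ be the segments obtained by cutting at $t$. Extend $\alpha$ by $\alpha_t=\gamma$, and let $\alpha^i$ be its restriction to the ends of $H_i$. With $e_{t,I}$ denoting the unit vector of $\chi_{t,I}$, take

$$e_{t,I}+\sum_iX(h,H_i,\alpha^i).$$

**(R3) Coarsening.** Suppose that $h<L$. Choose a state $(h+1,H,\alpha')$ such that all entries of $\eta=\alpha-\alpha'$ lie in $[0,2np_{h+1}]$. Let $\Delta$ be the polytope of vectors $(\delta,0,0)$ such that $\delta$ vanishes outside $H$ and

$$0\le\delta_t\le w_t^h-w_t^{h+1}\ \text{ for each edge }t\text{ of }H,\qquad\eta_o+\delta(P_t)=\eta_t\ \text{ for each end }t\text{ of }H.$$

If $\Delta\ne\varnothing$, take $X(h+1,H,\alpha')+\Delta$.

Each rule refers only to states with larger $h$, or with the same $h$ and fewer edges. So this is a recursion in the sense of §2, whose terminals are the polytopes $\Delta$. Let $X^*=X(0,F,\mathbf 0)$.

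**PROPOSITION 3.5.** $\operatorname{conv}(X^*)=\operatorname{conv}(C)$.

*Proof.* The equality follows from two claims.

CLAIM 1: $X^*\subseteq C$.

*Proof of claim.* For $(\sigma,\nu,\chi)\in X(h,H,\alpha)$ and a node $t$ of $H$, put $\rho_t=\alpha_o+\sigma(P_t)-\nu(P_t)$. We prove the following properties by induction along the recursion.

(a) The vectors $\sigma$ and $\nu$ vanish outside $H$. On its edges, $\sigma_t\in[0,w_t^h]$ and $\nu_t\in\mathbb Z$.

(b) At every end, $\rho_t=\alpha_t$.

(c) At every inner node, $\chi_t$ is the unit vector of a piece containing $[\rho_t,\rho_t+4np_h]$. At all other nodes, $\chi_t=0$.

For (R1) these are immediate.

Consider (R2). Property (b), applied to the segment $H_i$ that contains $o$, gives $\rho_t=\gamma$. The other segments have $t$ as their top. Hence on every $H_i$ the values $\rho$ agree with those defined by the state $(h,H_i,\alpha^i)$. Properties (a)–(c) are inherited, and (c) holds at $t$ by the choice of $I$.

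Consider (R3), and let $\rho'$ belong to the point chosen in $X(h+1,H,\alpha')$. Property (a) follows from the bounds on $\delta$. We have

$$\rho_t-\rho'_t=\eta_o+\delta(P_t).$$

At an end this equals $\eta_t$, which gives (b). The difference is nondecreasing along descending paths, so it lies in $[0,2np_{h+1}]$ at the inner nodes as well. Since $4np_h\le2np_{h+1}$,

$$[\rho_t,\rho_t+4np_h]\subseteq[\rho'_t,\rho'_t+4np_{h+1}],$$

which gives (c).

For the state $(0,F,\mathbf 0)$, properties (a)–(c) are the conditions defining $C$.

CLAIM 2: Every vertex of $\operatorname{conv}(C)$ belongs to $X^*$.

*Proof of claim.* Fix a vertex $(\sigma,\nu,\chi)$, with pieces $I_t$ and margins $\mu_t$. Put $r_t^h=\sigma^h(P_t)-\nu(P_t)$. For $h\ge1$ this is a multiple of $p_h$, because $1/p_h$ is an integer. Lemma 3.4 gives

$$0\le r_t-r_t^h\le2np_h,\qquad0\le r_t^h-r_t^{h+1}\le2np_{h+1}.\tag{7}$$

Let $h(t)=0$ if $\mu_t=0$, and otherwise define $h(t)$ by $p_{h(t)}=p(\mu_t)$. Every leaf of $F$ has $h(t)=0$. From (6) and (7) we get

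$$r_t^h\in G_t^h\qquad\text{for all }h\ge h(t).\tag{8}$$

Indeed, if $h=0$ then $r_t\in B_t$, and if $h\ge1$ then $\operatorname{dist}(r_t^h,B_t)\le\mu_t+2np_h\le10np_h$. For $t\in[\ell]$ and $h=h(t)$ we also have $4np_h\le\mu_t$, and therefore

$$[r_t^h,\ r_t^h+4np_h]\subseteq[r_t-\mu_t,\ r_t+\mu_t]\subseteq I_t.\tag{9}$$

Call a pair $(h,H)$ *admissible* if $h(t)\le h$ at the ends of $H$ and $h(t)\ge h$ at its inner nodes. By (8), the values of $r^h$ at the ends then define a state, which we write as $(h,H,r^h)$. Let $z(h,H)$ agree with $(\sigma^h,\nu)$ on the edges of $H$, agree with $\chi$ at its inner nodes, and vanish elsewhere. We show by induction along the recursion that

$$z(h,H)\in X(h,H,r^h)\qquad\text{for every admissible pair}.$$

1. If $H$ is a single edge, rule (R1) applies.
2. Suppose that some inner node $t$ has $h(t)=h$. By (8) and (9), rule (R2) applies with $\gamma=r_t^h$ and $I=I_t$. The pairs $(h,H_i)$ are admissible, and $z(h,H)=e_{t,I_t}+\sum_iz(h,H_i)$.
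3. Otherwise $H$ has inner nodes, and all of them satisfy $h(t)>h$. Then $h<L$ and $(h+1,H)$ is admissible. By (7) we may choose $\alpha'=r^{h+1}$ in (R3). By Lemma 3.4 and the definition of $r^h$, the vector $z(h,H)-z(h+1,H)$ lies in the corresponding polytope $\Delta$.

The pair $(0,F)$ is admissible, and $z(0,F)$ is the given vertex. This proves Claim 2 and the proposition. ∎

*Proof of Theorem 3.1.* For each $h$,

$$\sum_t|G_t^h|\le(20n+1)\sum_t|B_t|=\mathcal O(N^2).$$

A state is determined by $h$ and at most $k$ pairs $(t,\alpha_t)$. So there are $\mathcal O((L+1)N^{2k})$ states.

Fix a state. It has at most two rules (R1). It has $\mathcal O(N^2)$ rules (R2), as a value $\gamma$ lies in at most three pieces. It has at most $(2n+1)^k$ rules (R3). In the latter, $\Delta$ depends only on the differences $\eta_t-\eta_o$, each of which takes at most $4n+1$ values. Thus the state uses at most $(4n+1)^{k-1}$ distinct terminals, each of size $\mathcal O(N)$.

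Every state therefore contributes $\mathcal O(N^k)$ to the bound of Lemma 2.2. By Proposition 3.5 and §3.2, $\operatorname{conv}(W)$ has a formulation of size $\mathcal O((L+1)N^{3k})$, and Lemma 3.3 gives the stated size. With the first list of that lemma, all states and rules can be enumerated in polynomial time, the emptiness of each $\Delta$ being tested by linear programming. ∎

The *continuous graph* of a network-dual set is the simple graph on its continuous variables in which two variables are adjacent if they occur in a common inequality.

**COROLLARY 3.6.** *Fix $k$. Let $\mathcal N$ be a network-dual set such that every component of its continuous graph is a tree with at most $k$ leaves. Then a compact extended formulation for $\operatorname{conv}(\mathcal N)$ can be constructed in polynomial time.*

*Proof.* After the reduction that follows Proposition 2.1, the set is a product with one factor for each component, apart from free integer variables. In each component, attach a root to a leaf (or to the only node) by an edge with infinite bounds. Each nonempty factor is then a set of the form $W$, and Theorem 3.1 applies. ∎

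## 4. The path in the original space

### 4.1. The convex hull

In this section $W$ is the set (1)–(4), written in the variables $\sigma_t=s_t-s_{t-1}$ and $z=(x,y)\in\mathbb Z^q$. Define

$$a_t(z)=\max_i\,(x_i^t+b_i^t),\qquad a'_t(z)=\min_j\,(y_j^t+c_j^t),$$

with the values $-\infty$ and $+\infty$ for empty index sets. The constraints become $l\le\sigma\le u$ and $a_t(z)\le\sigma_{1,t}\le a'_t(z)$.

As in [4], we treat a sum $\sigma(T)$ as a single continuous variable. For $\varnothing\ne T\subseteq[\ell]$ let

$$W_T=\{(\sigma(T),z):(\sigma,z)\in W\}.$$

We do not claim that these are mixing sets; see the example in [4, §5]. They do, however, determine the convex hull.

**PROPOSITION 4.1.**

$$\operatorname{conv}(W)=\{(\sigma,z):(\sigma(T),z)\in\operatorname{conv}(W_T)\text{ for all }\varnothing\ne T\subseteq[\ell]\}.$$

*Proof.* The inclusion from left to right is clear. Given a point $(\bar\sigma,\bar z)$, take $z^h$ and $\lambda_h$ as in Lemma 2.3. We build a network with a node $t$ of supply $\bar\sigma_t$ for each $t\in[\ell]$, nodes $(h,t)$ of supply zero, and a sink of supply $-\bar\sigma_{1,\ell}$. Its arcs are

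- $t\to(h,t)$, with bounds $\lambda_hl_t$ and $\lambda_hu_t$;
- $(h,t)\to(h,t+1)$, with bounds $\lambda_ha_t(z^h)$ and $\lambda_ha'_t(z^h)$, where $(h,\ell+1)$ stands for the sink.

If the arcs of the first kind carry $\lambda_h\sigma_t^h$, then those of the second kind carry $\lambda_h\sigma_{1,t}^h$. By Lemma 2.3, a feasible flow exists if and only if $(\bar\sigma,\bar z)\in\operatorname{conv}(W)$.

For a node set $U$, let $\operatorname{cap}(U)$ be the sum of the upper bounds of the arcs leaving $U$ minus the sum of the lower bounds of the arcs entering $U$. Provided that no lower bound exceeds its upper bound, Hoffman's circulation theorem [15] states that a feasible flow exists if and only if the supply of every $U$ is at most $\operatorname{cap}(U)$. Here $\operatorname{cap}(U)$ depends only on $\bar z$, and the supply of $U$ equals $\pm\bar\sigma(T)$ for some $T\subseteq[\ell]$. Consequently the slice

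$$K=\{\sigma:(\sigma,\bar z)\in\operatorname{conv}(W)\},$$

if nonempty, is defined by lower and upper bounds on the sums $\sigma(T)$.

Suppose that $(\bar\sigma,\bar z)$ belongs to the right-hand side. For every nonempty $T$ there is then some $\sigma\in K$ with $\sigma(T)=\bar\sigma(T)$. So $K$ is nonempty and $\bar\sigma$ satisfies all the bounds that define it. ∎

### 4.2. Separation

A combinatorial separation algorithm was given in [4] for the case in which all integer variables are attached to $s_\ell$, and one was asked for in the case without (2). The network above gives one for the whole family.

**PROPOSITION 4.2.** *The separation problem for the convex hull of (1)–(4) reduces to one maximum flow problem with $\mathcal O(\ell N)$ nodes and arcs and at most $N$ minimum cost flow problems with $\mathcal O(N)$ nodes and arcs.*

*Proof.* Given $(\bar\sigma,\bar z)$, first check the valid inequalities $y_j^t-x_i^t\ge\lceil b_i^t-c_j^t\rceil$. If $\bar z$ satisfies them, so does every $z^h$, and then no lower bound in the network exceeds its upper bound. A maximum flow computation now either proves membership or finds a set $U$ whose supply exceeds $\operatorname{cap}(U)$.

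In the latter case let $p\in\{0,\pm1\}^\ell$ be such that $-p\sigma$ is the supply of $U$ as a function of $\sigma$. For $z\in\mathbb Z^q$ define

$$\varphi(z)=\inf_{l\le\sigma\le u}\Big\{p\sigma+\sum_t(a_t(z)-\sigma_{1,t})^++\sum_t(\sigma_{1,t}-a'_t(z))^+\Big\}.$$

Then $p\sigma\ge\varphi(z)$ on $W$.

Any vectors $\sigma^h\in[l,u]$ define a flow for the supplies $\sum_h\lambda_h\sigma^h$, though it may violate the bounds on arcs of the second kind. Its net outflow from $U$ is at most $\operatorname{cap}(U)$ plus the total violation. It follows that

$$\sum_h\lambda_h\varphi(z^h)\ge-\operatorname{cap}(U)>p\bar\sigma.\tag{10}$$

In particular each $\varphi(z^h)$ is finite. A change in $z$ alters the expression in braces by an amount bounded independently of $\sigma$, so $\varphi$ is finite everywhere.

The value $\varphi(z)$ is the minimum of $p\sigma+\sum_t(v_t-v'_t)$ subject to (3) and

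$$v'_t\le s_t\le v_t,\qquad v_t\ge x_i^t+b_i^t,\qquad v'_t\le y_j^t+c_j^t.$$

For fixed $z$ this is the dual of a minimum cost flow problem. With $z$ variable, the constraints define a network-dual set. By Lemma 2.3, the minimum of the same objective over the slice of its convex hull at $z\in\mathbb R^q$ is

$$\bar\varphi(z)=\int_0^1\varphi(\lfloor z+\theta\mathbf 1\rfloor)\,d\theta.$$

Hence $\bar\varphi$ is convex.

Order the coordinates of $\bar z$ by nonincreasing fractional part. The points $\lfloor\bar z\rfloor+e_1+\dots+e_i$, for $0\le i\le q$, span a full-dimensional simplex that contains $\bar z$. For $z$ in this simplex, $\lfloor z+\theta\mathbf 1\rfloor$ ranges over its vertices, with the barycentric coordinates of $z$ as weights. So on the simplex $\bar\varphi$ equals an affine function $\psi$, which is determined by $q+1\le N$ values of $\varphi$.

By convexity, $\psi\le\bar\varphi$ everywhere. Thus $p\sigma\ge\psi(z)$ is valid for $W$, and by (10) it is violated by $(\bar\sigma,\bar z)$. ∎

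## 5. An application: constant-capacity lot-sizing with sales

With the capacity scaled to one, the feasible set $X^{LS}$ of this single-item model is

$$
\begin{aligned}
&s_{t-1}+x_t=v_t+s_t,\qquad l_t\le v_t\le u_t, &&t\in[n],\\
&0\le x_t\le y_t,\qquad y_t\in\{0,1\}, &&t\in[n],\\
&s_0,\dots,s_n\ge0.
\end{aligned}
$$

The variables $x_t,y_t,v_t,s_t$ represent production, set-up, sales and stock. The bounds $l_t\le u_t$ are finite.

### 5.1. A compact formulation

Loparic [8] solved the optimization problem in polynomial time by means of regeneration intervals, a device used for constant capacities by Florian and Klein [6]. We combine this device with §3.

**PROPOSITION 5.1.** *A compact extended formulation for $\operatorname{conv}(X^{LS})$ can be constructed in polynomial time.*

*Proof.* For each fixed $y$ we have a nonempty polyhedron whose only extreme ray raises all stocks equally. At a vertex some stock is zero, so $s_0\le\Omega:=n+\sum_t(|l_t|+|u_t|)$. Moreover, a zero stock separates any two periods with $0<x_t<1$, as otherwise production could be shifted between them in both directions.

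For $1\le a\le\tau\le b\le n$ and $\varepsilon\in\{0,1\}$, let $Z(a,b,\tau,\varepsilon)$ be the bounded set defined by the constraints of periods $a,\dots,b$ and the following conditions:

- $s_{a-1}=0$ if $a>1$, and $0\le s_0\le\Omega$ if $a=1$;
- $s_b=0$ if $b<n$;
- $y_\tau=\varepsilon$, and $x_t\in\{0,1\}$ for $t\ne\tau$;
- all variables not occurring in these periods are zero.

Consider the recursion $V_0=\{0\}$ and $V_b=\bigcup_{a,\tau,\varepsilon}\big(V_{a-1}+\operatorname{conv}Z(a,b,\tau,\varepsilon)\big)$, with empty terms omitted. The set $V_n$ lies in $\operatorname{conv}(X^{LS})$ and contains all the vertices above. So $\operatorname{conv}(X^{LS})$ is $\operatorname{conv}(V_n)$ plus the ray. By Lemma 2.2 it suffices to formulate each $\operatorname{conv}Z(a,b,\tau,\varepsilon)$.

Ignore $y$ for the moment. For $a-1\le t\le b$, introduce the integer variable $\zeta_t=\sum_{a\le j\le t,\,j\ne\tau}x_j$ and the continuous variable $\rho_t=\zeta_t-s_t$. Put also $\rho'=\rho_{\tau-1}+v_\tau$. Then

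$$\rho_t-\rho_{t-1}=v_t\ \ (t\ne\tau),\qquad\rho'-\rho_{\tau-1}=v_\tau,\qquad\rho'-\rho_\tau=x_\tau.$$

In these variables all constraints are network-dual and the continuous graph is a path. So Corollary 3.6 applies.

The variables $y_t$, for $t\ne\tau$ in $\{a,\dots,b\}$, are restored by adding $x_t\le y_t\le1$. This is exact: in a convex combination, any such value of $y_t$ is reached by setting $y_t=1$ in a suitable fraction of the points with $x_t=0$. ∎

### 5.2. The Wagner-Whitin relaxation

For $i\in[n]$, let $X_i$ be the set of vectors $(s_0,\dots,s_{n-1},v,y)$ satisfying

$$s_{i-1}\ge0,\qquad s_{i-1}+y_{i,t}\ge v_{i,t},\quad l_t\le v_t\le u_t,\quad y_t\in\{0,1\}\qquad(i\le t\le n).$$

The Wagner-Whitin relaxation is $X^{WW}=\bigcap_iX_i$. The following equality was conjectured in [4, §5]. The exchange step in our proof is the one behind Megiddo's lexicographically optimal flows [10].

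**PROPOSITION 5.2.** $\operatorname{conv}(X^{WW})=\bigcap_{i=1}^n\operatorname{conv}(X_i)$.

*Proof.* Only one inclusion needs proof. Let $(\bar s,\bar v,\bar y)$ belong to the right-hand side. Fix $i$, and use the variables $Y_t=y_{1,t}$ for $0\le t\le n$ and $\rho_t=Y_{i-1}-s_{i-1}+v_{i,t}$ for $i-1\le t\le n$. The constraints of $X_i$, together with $y_1,\dots,y_{i-1}\in\{0,1\}$, become

$$\rho_t\le Y_t\ \ (t\ge i-1),\qquad l_t\le\rho_t-\rho_{t-1}\le u_t\ \ (t\ge i),\qquad0\le Y_t-Y_{t-1}\le1\ \ (t\ge1),$$

with $Y$ integer and $Y_0=0$. This is a network-dual set. Our point lies in its convex hull, because $0\le\bar y\le\mathbf 1$ and $y_1,\dots,y_{i-1}$ do not occur in $X_i$.

The integer variables are the same for all $i$. Hence Lemma 2.3 gives weights $\lambda_h$ and vectors $y^h\in\{0,1\}^n$ that do not depend on $i$ and satisfy $\sum_h\lambda_hy^h=\bar y$. For each $i$ separately, it also gives vectors $v^h\in[l,u]$ with average $\bar v$ such that

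$$\sum_h\lambda_hf_i(v^h,y^h)\le\bar s_{i-1},\qquad\text{where }f_i(v,y)=\max_{t\ge i}\,(v_{i,t}-y_{i,t})^+.\tag{11}$$

Here we put $v_t^h=\bar v_t$ for $t<i$. We must find one family $(v^h)$ that works for all $i$.

Consider the following system in the variables $v^h,x^h,s^h$, where $t\in[n]$, $s_n^h=0$, and $x^h$ has no lower bound:

$$
\begin{gathered}
\textstyle\sum_h\lambda_hv_t^h=\bar v_t,\qquad s_{t-1}^h+x_t^h=v_t^h+s_t^h,\\
l_t\le v_t^h\le u_t,\qquad x_t^h\le y_t^h,\qquad s_{t-1}^h\ge0.
\end{gathered}\tag{12}
$$

Every solution has $(s_0^h,\dots,s_{n-1}^h,v^h,y^h)\in X^{WW}$ for all $h$. Write $S_t=\sum_h\lambda_hs_t^h$.

We have $f_t=(v_t-y_t+f_{t+1})^+$, with $f_{n+1}=0$. So any family $(v^h)$ as above extends to a solution of (12) with $s_{t-1}^h=f_t(v^h,y^h)$. By (11), for each $i$ some solution has $S_{i-1}\le\bar s_{i-1}$.

CLAIM: A solution minimizing $S_0+\dots+S_{n-1}$ minimizes every $S_{i-1}$.

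*Proof of claim.* After the variables with index $h$ are multiplied by $\lambda_h$, system (12) describes flows in a network. There is a source, a node $t$ with demand $\bar v_t$ for each period, and there are nodes $(h,t)$. The variable $v_t^h$ belongs to the arc $(h,t)\to t$, and for $1\le t<n$ the variable $s_t^h$ belongs to $(h,t)\to(h,t+1)$. The source has an arc to $(h,t)$ for $x_t^h$, to which we give the *date* $t$. It also has an arc to $(h,1)$ for $s_0^h$, with date $0$. Summing the balance equations gives

$$S_{i-1}=\bar v_{i,n}-(\text{total flow on the arcs of date at least }i).\tag{13}$$

Suppose that another solution has a smaller $S_{i-1}$ than the minimizer. Decompose the difference into flows around simple cycles that agree with it in sign. One of these decreases $S_{i-1}$, and adding it to the minimizer preserves feasibility.

By (13) this cycle passes through the source. Being simple, it uses exactly two dated arcs, so it moves flow from an arc of date less than $i$ to an arc of date at least $i$. By (13) again, it increases no $S_t$. This contradicts minimality and proves the claim.

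A minimizer exists because the objective is nonnegative. By the claim it satisfies $S_t\le\bar s_t$ for all $t<n$. Adding $\bar s_t-S_t$ to every $s_t^h$ keeps each point in $X^{WW}$, and the average of the resulting points is $(\bar s,\bar v,\bar y)$. ∎

Each $\operatorname{conv}(X_i)$ is described by mixing inequalities and simple constraints in [4, §3.2]. Proposition 5.2 therefore gives a linear description of $\operatorname{conv}(X^{WW})$ in the original variables.

## 6. Concluding remarks and open questions

The formulation of Theorem 3.1 is polynomial but large, and we have not tried to minimize the exponent. For computation, the separation algorithm of §4.2 is likely to be more useful. The bound that is independent of $D$ is an existence result, since the proof of Lemma 3.3 does not show how to find the short list of scales efficiently.

The number of leaves enters the exponent because a state records one value at each end of a segment. We do not know whether a compact formulation exists for all trees.

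Finally, Zambelli [18] asks whether optimization over network-dual sets reduces to a minimum cost flow problem of polynomial size. Our recursion branches in rule (R2) and gives a linear program that is not a flow problem, so it does not settle that question even for paths.
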